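# A distribution-free risk-reward newsvendor model with shortage costs and several supply sources

Claude

*Autonomous unpublished manuscript*

Du, Han and Zuluaga extended Scarf's min-max order formula to the criterion "expected profit minus $\lambda$ times the standard deviation of profit". Their vendor knows the mean and variance of a nonnegative demand, has one supplier, and loses only the sale when stock runs out. We remove the last two restrictions. For a risk-averse vendor ($\lambda>0$) we allow any finite number of undominated supply contracts and any unit shortage cost above their execution fees. The optimal reservations and the optimal value are explicit functions of two scalars, each found by a one-dimensional search. For one supplier we obtain a closed form for every real $\lambda$ and every shortage cost above the purchase cost. It contains the earlier formula and exhibits a new regime in which the order is a fixed fraction of the Scarf-type quantity. For two suppliers we give a rational instance whose optimal value cannot be expressed by radicals.

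*Key words*: Distribution-free, newsvendor, mean-standard deviation, shortage cost, option contracts, min-max rule

---

## 1. Introduction

A newsvendor buys $x$ units at unit cost $c$ before seeing the demand $S$, and sells at unit price one. Her profit is $\min\{x,S\}-cx$. Throughout, she knows only that the distribution $\pi$ of $S$ belongs to the set $\mathcal P$ of distributions on $\mathbb R_+$ with mean $\mu>0$ and standard deviation $\sigma>0$. We write $v=\sigma/\mu$, $\gamma=1+v^2$ and $x^+=\max\{x,0\}$.

### 1.1. The min-max order formula and its risk-reward version

Scarf (1958) found the order that maximizes the worst expected profit over $\mathcal P$. Du, Han and Zuluaga (2012), published as Han et al. (2014), subtracted $\lambda$ times the standard deviation of the profit. Positive $\lambda$ expresses risk aversion, negative $\lambda$ expresses risk seeking, and $\lambda=0$ is Scarf's case.

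**THEOREM 1.** (Du, Han and Zuluaga (2012)) Let $0<c<1$, $\lambda\in\mathbb R$ and $D=\sqrt{\lambda^2+4c(1-c)}$. An optimal order is $\mu+\sigma(1-2c)/D$ if $\gamma c\le1-\lambda v$, and zero otherwise. The optimal value is $\big((1-c)\mu-\sigma(\lambda+D)/2\big)^+$. $\square$

In this model the profit is constant once demand exceeds the order. A goodwill cost, an emergency purchase or a second supplier destroys that property. For a risk-neutral vendor with one supplier, a shortage cost merely changes the critical ratio. Under the risk-reward criterion it does more, because profit can now be low at both ends of the demand range.

### 1.2. Order formulas with shortage costs and several sources

Suppose there are $n$ sources. Source $i$ charges $c_i$ per unit reserved in advance and $r_i$ per unit called once demand is known. A unit of demand that no source covers costs $r_{n+1}$. Thus $r_{n+1}=1$ is a plain lost sale, $r_{n+1}>1$ adds a goodwill cost, and $r_{n+1}<1$ describes an emergency purchase. Put $c_{n+1}=0$ and assume

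$$
r_1<\dots<r_{n+1},\qquad 1>\kappa_1>\dots>\kappa_n>0,\qquad\text{where }\ \kappa_i=\frac{c_i-c_{i+1}}{r_{i+1}-r_i}. \tag{1}
$$

This is the usual condition that no source is dominated by a mixture of the other ways of meeting demand.

Let $x_i$ be the total capacity reserved from sources $1,\dots,i$, so that $x\in X=\{0\le x_1\le\dots\le x_n\}$. Sources are called in the order of their execution fees, and the profit is

$$
\Pi(x,S)=(1-r_1)S-\sum_{i=1}^n(r_{i+1}-r_i)\big[\kappa_ix_i+(S-x_i)^+\big].
$$

We study

$$
H^*=\max_{x\in X}\ \inf_{\pi\in\mathcal P}\ \Big\{\mathbb E_\pi\Pi(x,S)-\lambda\,\mathrm{SD}_\pi\Pi(x,S)\Big\}. \tag{2}
$$

Theorem 1 is the case $n=1$, $r_1=0$, $r_2=1$.

For $j=1,\dots,n+1$ let $b_j=r_j-1$ and $w_j=\kappa_{j-1}-\kappa_j$, with $\kappa_0=1$ and $\kappa_{n+1}=0$. The $w_j$ are positive and sum to one. For a vector $y$, write $\langle y\rangle=\sum_jw_jy_j$. Functions of vectors are taken coordinatewise.

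Let $\lambda>0$. Given $\beta\in[b_1,b_{n+1}]$, set $u_j=\max\{b_j,\beta\}$ and $h_j=\sqrt{k-u_j^2}$, where $k$ is defined as follows. If all $|u_j|$ are equal, then $k=u_1^2$. Otherwise $k>\max_ju_j^2$ is the unique root of

$$
\langle h\rangle\langle1/h\rangle=1+\lambda^2. \tag{3}
$$

Finally, let

$$
\Gamma=\sqrt{(1+\lambda^2)k-\langle h\rangle^2-\langle u\rangle^2},\qquad F(\beta)=\mu\langle u\rangle+\sigma\Gamma .
$$

Our main result reduces Problem (2) to these quantities.

**THEOREM 2.** Assume (1) and $\lambda>0$. Then

$$
H^*=-\min_{b_1\le\beta\le b_{n+1}}F(\beta).
$$

Let $\beta$ be any minimizer. If $\beta=b_{n+1}$, then $x^*=0$ is optimal. Otherwise an optimal solution is

$$
x_i^*=\frac{m\,(u_{i+1}-u_i)+\rho\,(h_i-h_{i+1})}{b_{i+1}-b_i},\qquad m=\mu-\frac{\sigma\langle u\rangle}{\Gamma},\quad\rho=\frac{\sigma\langle h\rangle}{\Gamma}. \tag{4}
$$

Theorem 6 below locates a minimizer by a monotone threshold rule whenever $r_n+r_{n+1}\neq2$.

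With one source both scalars can be eliminated, and risk seeking can be covered too. Take $r_1=0$, $c_1=c$, $r_2=e$ and $\kappa=c/e$, so that the profit is $S-cx-e(S-x)^+$. Define

$$
D_t=\sqrt{t^2+4\kappa(1-\kappa)},\qquad x^\circ(t)=\mu+\frac{\sigma(1-2\kappa)}{D_t},
$$

$$
G(\theta,t)=\mu\big(1-e+\theta(e-c)\big)-\frac\sigma2\big(\theta eD_t+t\,|2e-2-\theta e|\big).
$$

**THEOREM 3.** Let $n=1$ and $0<c<e$.

(a) If $\lambda>0$, then $x^*=\theta\,x^\circ(\lambda)$ is optimal and $H^*=G(\theta,\lambda)$, where

$$
\theta=\begin{cases}1,&\text{if }\gamma\kappa\le1-\lambda v,\\ \min\{1,(2-2/e)^+\},&\text{if }1-\lambda v<\gamma\kappa<1+\lambda v,\\ 0,&\text{if }\gamma\kappa\ge1+\lambda v.\end{cases}
$$

(b) If $\lambda\le0$, let

$$
\tau=\begin{cases}\lambda,&\text{if }e\le1,\\ \max\Big\{\lambda,\ -|e-2|\sqrt{\kappa(1-\kappa)/(e-1)}\Big\},&\text{if }e>1.\end{cases}
$$

Then $H^*=\max\{G(1,\tau),G(0,\lambda)\}$. The order $x^\circ(\tau)$ is optimal if $G(1,\tau)\ge G(0,\lambda)$, and zero is optimal otherwise.

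Setting $e=1$ gives Theorem 1, which our proofs do not use. The next result shows that a formula in square roots is special to one source.

**THEOREM 4.** Let $n=2$, $(r_1,r_2,r_3)=(0,\frac12,1)$, $(c_1,c_2)=(\frac12,\frac18)$, $\lambda=1$, $\mu=100$ and $\sigma=10$. Then $H^*$ is an algebraic number that cannot be expressed by radicals over $\mathbb Q$.

We do not treat $\lambda\le0$ when $n\ge2$.

### 1.3. Related work

One line of research keeps the min-max approach and the expected-profit criterion while enriching the model. Gallego and Moon (1993) allow a second purchase after demand is seen, Alfares and Elmorra (2005) add a shortage penalty, and Natarajan et al. (2010) bound expected piecewise-linear utilities by conic programs.

A second line studies risk or contract portfolios under a known distribution. Lau (1980) proposed the mean-standard deviation newsvendor, and Wu et al. (2009) showed that a stockout cost can make a mean-variance newsvendor order more. The contract model of Section 1.2, with its critical ratios $\kappa_i$, follows Martínez-de-Albéniz and Simchi-Levi (2005), who later studied its mean-variance trade-offs (2006).

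Among works that combine risk and ambiguity, the closest after Theorem 1 is Li, Mao and Valimoradi (2025). They solve the problem over $\mathcal P$ for coherent distortion criteria with square-integrable weights, with one supplier per product and no shortage cost. Their rule also involves a scalar threshold that governs an atom at zero. The mean-standard deviation criterion is not a distortion, so neither result contains the other. Li, Peng, Shao and Teo (2026) allow nonmonotone losses and treat capacity reservation, but they weight quantiles of demand instead of measuring the risk of the profit. To our knowledge, Problem (2) has not been solved before with a shortage cost or with more than one source.

We borrow three devices. Matching a quadratic majorant with a discrete distribution goes back to Scarf and is also the method of Du, Han and Zuluaga. Bounding the newsvendor objective by the Cauchy–Schwarz inequality is due to Gallego and Moon. The dual representation of mean-deviation criteria is standard (Ruszczyński and Shapiro 2006). What we add is a hyperbola that bounds the loss from both sides and determines all $n$ reservations at once.

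Section 2 outlines the proof of Theorem 2, and Section 3 discusses consequences. Full proofs are in the Appendices.

## 2. Proof of Theorem 2: high-level

We work with the loss $C=-\Pi$. Write

$$
\Lambda=\sqrt{1+\lambda^2},\qquad R_\pi(Y)=\mathbb E_\pi Y+\lambda\,\mathrm{SD}_\pi Y,\qquad J(x)=\sup_{\pi\in\mathcal P}R_\pi(C(x,S)).
$$

Problem (2) is to minimize $J$ over $X$. Let $\Delta_i=b_{i+1}-b_i$. For $x\in X$,

$$
C(x,s)=\max_j\,(b_js+d_j),\qquad\text{where }\ d_i-d_{i+1}=\Delta_ix_i\ \text{ and }\ \langle d\rangle=0. \tag{5}
$$

To see this, take $d_j=\sum_i\Delta_i(\kappa_i-\mathbf 1_{\{i<j\}})x_i$ and use $\sum_{j>i}w_j=\kappa_i$. So the vendor chooses the intercepts of $n+1$ lines with given slopes, subject to one linear equation.

*Step 1.* We place the lines so that, after a vertical shift, their maximum on $\mathbb R_+$ lies between the two branches of a hyperbola. Its second moment is then bounded in terms of $\mu$ and $\sigma$.

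**THEOREM 5.** Assume (1) and $\lambda>0$. For every $\beta\in[b_1,b_{n+1}]$ there is $x\in X$ with $J(x)\le F(\beta)$. If $F(\beta)=\inf_XJ$, then the vector assigned to $\beta$ in Theorem 2 lies in $X$ and minimizes $J$.

*Step 2.* We find a value of $\beta$ and a single demand distribution that match this bound against every $x$. Suppose $b_n+b_{n+1}\ne0$. For $\beta\in[b_1,b_n]$ the $|u_j|$ are then not all equal, and we define

$$
z_j=\frac{\langle h\rangle}{h_j},\qquad\xi_j=\frac{z_ju_j-\langle u\rangle}{\Gamma},\qquad\varphi(\beta)=-\frac1{\xi_1}. \tag{6}
$$

From now on $\kappa=\kappa_n$, and $D_t$ is formed with this $\kappa$. Let $v^\pm=(D_\lambda\pm\lambda)/(2\kappa)$.

**THEOREM 6.** Assume (1), $\lambda>0$ and $b_n+b_{n+1}\ne0$. The function $\varphi$ is positive, continuous and nondecreasing on $[b_1,b_n]$. Its value at $b_n$ is $v^+$ if $b_n+b_{n+1}>0$, and $v^-$ otherwise. Choose $\beta^*$ as follows.

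(i) If $v\le\varphi(b_1)$, let $\beta^*=b_1$.

(ii) If $\varphi(b_1)<v\le\varphi(b_n)$, let $\beta^*$ solve $\varphi(\beta)=v$.

(iii) If $b_n<-b_{n+1}<0$ and $v^-<v<v^+$, let $\beta^*=-b_{n+1}$.

(iv) In all other cases, let $\beta^*=b_{n+1}$.

Then there is $\pi^*\in\mathcal P$ with $R_{\pi^*}(C(x,S))\ge F(\beta^*)$ for every $x\in X$. In cases (i) and (ii), $\pi^*$ puts mass $w_j/z_j$ at $\mu+\sigma\xi_j$.

*Step 3.* The two bounds meet, which gives Theorem 2 when $b_n+b_{n+1}\ne0$. The remaining case follows by continuity (Appendix C1).

## 3. Numerical examples and managerial insights

### 3.1. Some basic observations

1. Larger uncertainty removes sources in the order of their execution fees. By (4), sources $1,\dots,i$ are unused when $\beta\ge b_{i+1}$. Under the assumptions of Theorem 6, for $i<n$ this choice is optimal once $v\ge\varphi(b_{i+1})$. The threshold depends only on the fees and on $\lambda$.

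2. A goodwill cost reverses the effect of risk aversion on the decision to stock. With one source and $e\le1$, ordering nothing is optimal when $\gamma\kappa\ge1-\lambda v$, a region that grows with $\lambda$. With $e>1$ and $\lambda>0$ the condition becomes $\gamma\kappa\ge1+\lambda v$, a region that shrinks. The reason is that an empty shelf no longer yields a riskless profit.

### 3.2. Impact of the risk parameter with one source

Take $\mu=100$, $\sigma=50$, $c=0.6$ and $e=1.5$. The order falls from $110.2$ at $\lambda=0$ to $107.1$ at $\lambda=1$. There it drops by the factor $2-2/e=2/3$, to $71.4$, and at $\lambda=2$ it is $69.7$. Without the goodwill cost, the vendor would order nothing for any $\lambda>0.5$.

Risk seeking behaves differently. The order stays at $109.6$ for $\lambda$ between about $-2.21$ and $-0.35$, and is zero below that range. In Theorem 1, by contrast, the order tends to $\mu$ as $\lambda\to-\infty$.

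### 3.3. The value of a second source

The table uses the data of Theorem 4 with varying $\lambda$. Source 1 is a firm order and source 2 is an option.

| $\lambda$ | Firm order $x_1^*$ | Options $x_2^*-x_1^*$ | $H^*$ | Best value with one source |
|---|---|---|---|---|
| $\downarrow0$ | 92.9 | 14.1 | 46.46 | 45.00 |
| 0.5 | 93.2 | 11.0 | 43.06 | 41.91 |
| 1 | 94.8 | 7.9 | 38.77 | 37.93 |
| 2 | 96.9 | 4.7 | 29.32 | 28.82 |

In this example a more risk-averse vendor holds fewer options and gains less from them. This conclusion concerns the worst case over $\mathcal P$ and need not hold for a particular distribution.

## Appendices

Appendices A and B prove Theorems 5 and 6, and assume $\lambda>0$ except in Lemma 4. Appendix C proves Theorems 2, 3 and 4.

### Appendix A: Proof of Theorem 5

#### Appendix A1: The scalar $k$

**LEMMA 1.** For any vector $u$, the number $k$ of Section 1.2 is well defined. Both $k$ and $\Gamma$ are continuous in $u$, and $\Gamma^2\ge\lambda^2k$.

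*Proof of Lemma 1.* Let $\Phi(k)=\Lambda^2k-\langle\sqrt{k-u^2}\rangle^2$ for $k\ge\max_ju_j^2$. In the interior of this range, $\Phi'(k)=\Lambda^2-\langle h\rangle\langle1/h\rangle$, and

$$
\langle h\rangle\langle1/h\rangle=1+\sum_{i<j}w_iw_j\Big(\frac{h_i}{h_j}+\frac{h_j}{h_i}-2\Big).
$$

If all $|u_j|$ are equal, then $\Phi'=\lambda^2>0$. Otherwise each ratio $h_i/h_j$ moves monotonically toward one as $k$ grows, and the displayed expression decreases strictly from $\infty$ to $1$. In both cases the $k$ of Section 1.2 exists and is the unique minimizer of $\Phi$.

Since $\langle h\rangle^2+\langle u\rangle^2\le\langle h^2+u^2\rangle=k$, we have $\Phi(k)-\langle u\rangle^2\ge\lambda^2k$ for every admissible $k$. This gives the stated inequality. Now write $k=\max_ju_j^2+\varepsilon$. The objective is jointly continuous in $(u,\varepsilon)$ and is at least $\lambda^2\varepsilon$. Hence its minimum and its unique minimizer are continuous in $u$. $\square$

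#### Appendix A2: The hyperbola

*Proof of Theorem 5.* If $\beta=b_{n+1}$, then $\Gamma=\lambda|b_{n+1}|$ and $C(0,s)=b_{n+1}s$. So $F(\beta)=J(0)$, and both claims hold.

Let $\beta<b_{n+1}$. Then $u\neq0$, so $\Gamma>0$. With $m$ and $\rho$ as in (4), define

$$
g(s)=\sqrt{k\big((s-m)^2+\rho^2\big)},\qquad a_j=\rho h_j-mu_j,\qquad\psi(s)=\max_j(b_js+a_j).
$$

Because $u_j^2+h_j^2=k$, the Cauchy–Schwarz inequality gives

$$
|u_js+a_j|=|u_j(s-m)+h_j\rho|\le g(s).
$$

For $s\ge0$ we have $b_js\le u_js$, so $\psi\le g$. Also $b_{n+1}=u_{n+1}$, so $\psi\ge-g$. For every $\pi\in\mathcal P$,

$$
\mathbb E_\pi g(S)^2=\frac{k\sigma^2}{\Gamma^2}\big(\Gamma^2+\langle u\rangle^2+\langle h\rangle^2\big)=\Big(\frac{\Lambda k\sigma}{\Gamma}\Big)^2 .
$$

Any random variable satisfies $R_\pi(Y)\le\Lambda\sqrt{\mathbb E_\pi Y^2}$, again by Cauchy–Schwarz. Therefore

$$
R_\pi\big(\psi(S)-\langle a\rangle\big)\le\frac{\Lambda^2k\sigma}{\Gamma}-\rho\langle h\rangle+m\langle u\rangle=F(\beta). \tag{7}
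$$

It remains to turn $\psi$ into a feasible decision. The piecewise-linear function $\psi(s)-b_js$ is at least $a_j$. So it attains a minimum $a_j'\ge a_j$ over $\mathbb R_+$ at some point $s_j$, and $\psi(s)=\max_j(b_js+a_j')$ on $\mathbb R_+$.

Put $x_i'=(a_i'-a_{i+1}')/\Delta_i$. Comparing lines $i$ and $i+1$ at $s_i$ and at $s_{i+1}$ gives $s_i\le x_i'\le s_{i+1}$. Thus $x'\in X$. By (5), $C(x',s)=\psi(s)-\langle a'\rangle$ for $s\ge0$, and (7) yields

$$
J(x')\le F(\beta)-\langle a'-a\rangle\le F(\beta).
$$

If $F(\beta)=\inf_XJ$, this forces $a'=a$, because all $w_j$ are positive. Then $x'$ is the vector (4), and it minimizes $J$. $\square$

### Appendix B: Proof of Theorem 6

#### Appendix B1: Three lemmas

**LEMMA 2.** Let $(S,Z,I)$ be random variables such that $S$ has distribution $\pi\in\mathcal P$ and $I\in\{1,\dots,n+1\}$. Suppose $Z\ge0$, $\mathbb EZ^2\le\Lambda^2$ and $\mathbb E[Z\mathbf 1_{\{I=j\}}]=w_j$ for all $j$. Then $R_\pi(C(x,S))\ge\mathbb E[Zb_IS]$ for every $x\in X$.

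*Proof of Lemma 2.* The variable $Z$ has mean one and standard deviation at most $\lambda$, so $R_\pi(C)\ge\mathbb E[ZC]$. By (5),

$$
\mathbb E[ZC]\ge\mathbb E[Z(b_IS+d_I)]=\mathbb E[Zb_IS]+\langle d\rangle=\mathbb E[Zb_IS].\qquad\square
$$

**LEMMA 3.** Let $u$ be nondecreasing with the $|u_j|$ not all equal. Define $z$ and $\xi$ by (6), and let $p_j=w_j/z_j$.

(a) The vector $p$ is a probability vector. Under $p$, the variable $z$ has mean $1$ and variance $\lambda^2$, and $\xi$ has mean $0$ and variance $1$. Moreover, $\xi$ is nondecreasing, $\xi_1<0$ and $\langle u\xi\rangle=\Gamma$.

(b) If $u'$ is another such vector, then $\langle(u'-u)(\xi'-\xi)\rangle\ge0$.

*Proof of Lemma 3.* (a) We have $\sum p_j=\langle1/z\rangle=1$ and $\sum p_jz_j=1$. By (3), $\sum p_jz_j^2=\langle z\rangle=\Lambda^2$. Under $p$, the variable $zu$ has mean $\langle u\rangle$ and second moment

$$
\langle h\rangle\langle u^2/h\rangle=\langle h\rangle\big(k\langle1/h\rangle-\langle h\rangle\big)=\Gamma^2+\langle u\rangle^2 .
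$$

So $\xi$ is the standardization of $zu$, and $\langle u\xi\rangle=\sum p_jz_ju_j\xi_j=\Gamma$. The map $u\mapsto u/\sqrt{k-u^2}$ is increasing. Hence $\xi$ is nondecreasing, and $\xi_1<0$.

(b) Under $p$, the variable $zu'$ has mean $\langle u'\rangle$ and second moment

$$
\langle zu'^2\rangle=k'\Lambda^2-\langle zh'^2\rangle\le k'\Lambda^2-\langle h'\rangle^2 .
$$

The inequality is Cauchy–Schwarz, with $\langle1/z\rangle=1$. So the standard deviation of $zu'$ is at most $\Gamma'$, which gives $\langle u'\xi\rangle\le\Gamma'=\langle u'\xi'\rangle$. Exchange the roles of $u$ and $u'$ and add the two inequalities. $\square$

For $y>0$, let $\pi_y$ be the distribution with atoms $\mu-\sigma y$ and $\mu+\sigma/y$, the upper one having mass $y^2/(1+y^2)$. It has mean $\mu$ and standard deviation $\sigma$, and it lies in $\mathcal P$ exactly when $y\le1/v$. The atoms of $\pi_{1/v}$ are $0$ and $\gamma\mu$. For real $t$, put

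$$
\omega(y,t)=\frac{y^2+ty}{1+y^2},\qquad y_t=\frac{D_t-t}{2(1-\kappa)}=\frac{2\kappa}{D_t+t}.
$$

Note that $\omega(1/v,t)=(1+tv)/\gamma$ and $v^\pm=1/y_{\pm\lambda}$.

**LEMMA 4.** Let $t\in\mathbb R$.

(a) With $\omega=\omega(y,t)$, every function $Y$ satisfies

$$
(1-\omega)Y(\mu-\sigma y)+\omega Y(\mu+\sigma/y)=\mathbb E_{\pi_y}Y\pm t\,\mathrm{SD}_{\pi_y}Y .
$$

The sign is plus if $Y$ is larger at the upper atom, and minus otherwise.

(b) The difference $\omega(y,t)-\kappa$ has the sign of $y-y_t$.

(c) If $\omega=\omega(1/v,t)\le\kappa$, then $(1-\omega)C(x,0)+\omega C(x,\gamma\mu)\ge b_{n+1}(\mu+t\sigma)$ for every $x\in X$.

*Proof of Lemma 4.* For (a), the standard deviation of $Y$ is $y/(1+y^2)$ times the gap between its two values. For (b), $\omega-\kappa$ has the sign of $(1-\kappa)y^2+ty-\kappa$, whose only positive root is $y_t$. For (c), write

$$
C(x,s)=b_{n+1}s+\sum_i\Delta_i\big(\kappa_ix_i-\min\{x_i,s\}\big).
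$$

The left side of (c) is then $b_{n+1}\omega\gamma\mu+\sum_i\Delta_i(\kappa_ix_i-\omega\min\{x_i,\gamma\mu\})$. Each term of the sum is nonnegative, and $\omega\gamma\mu=\mu+t\sigma$. $\square$

#### Appendix B2: The matching distributions

*Proof of Theorem 6.* Lemmas 1 and 3(a) show that $\varphi$ is continuous and positive. Let $\beta<\beta'$ lie in one interval $[b_j,b_{j+1}]$, with $j<n$. Then $u'-u$ equals $\beta'-\beta$ on the first $j$ coordinates and vanishes on the others. Both $\xi$ and $\xi'$ are constant on those $j$ coordinates. Lemma 3(b) gives $\xi_1'\ge\xi_1$, so $\varphi$ is nondecreasing.

Next suppose $u_1=\dots=u_n<u_{n+1}$ and $u_n+u_{n+1}\neq0$. By Lemma 3(a), $\xi$ takes two values $-y$ and $1/y$, and $z=1+t\xi$ with $t=\pm\lambda$. The sign is positive exactly when $|u_{n+1}|>|u_n|$. Since $\kappa=p_{n+1}z_{n+1}=\omega(y,t)$, Lemma 4(b) gives

$$
\xi_1=-y_t,\qquad\xi_{n+1}=1/y_t,\qquad t=\lambda\,\mathrm{sgn}(u_n+u_{n+1}). \tag{8}
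$$

Taking $\beta=b_n$ proves the claim about $\varphi(b_n)$. We now construct $\pi^*$.

CASES (i) AND (ii). Let $S_j=\mu+\sigma\xi_j$. These numbers are nonnegative because $v\le\varphi(\beta^*)$. Let $I=j$ with probability $p_j$, and put $S=S_I$ and $Z=z_I$. By Lemma 3(a), the hypotheses of Lemma 2 hold.

The relation $u_j\ne b_j$ can occur only in case (ii), and then $u_j=u_1$ and $S_j=S_1=0$. Hence

$$
\mathbb E[Zb_IS]=\sum_jw_ju_jS_j=\mu\langle u\rangle+\sigma\Gamma=F(\beta^*).
$$

CASE (iii). Write $b=b_{n+1}>0$ and $D=D_\lambda$. Here $u=(-b,\dots,-b,b)$ and $h=0$. Also $\langle u\rangle=-b(1-2\kappa)$, $\Gamma=bD$ and $m=\mu+\sigma(1-2\kappa)/D$.

The numbers $v^\pm$ are the roots of $\kappa v^2-Dv+1-\kappa$. This polynomial is therefore negative at $v$, which rearranges to $\gamma(1-\kappa)<vDm/\mu$. So $m>0$, and

$$
p_0:=\frac{\sigma(1-\kappa)}{Dm}<1-\frac1\gamma,\qquad\mu-(1-p_0)m=\frac{\sigma\kappa}{D}>0 .
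$$

Consequently $\mu/(1-p_0)>m$ and $\gamma\mu^2/(1-p_0)>\mu^2/(1-p_0)^2$. A distribution on $[m,\infty)$ can have any mean above $m$ together with any variance. So some $\pi^*\in\mathcal P$ has mass $p_0$ at zero and the rest on $[m,\infty)$.

Let $Z=D|S-m|/\sigma$. Then

$$
\mathbb EZ^2=D^2+(1-2\kappa)^2=\Lambda^2,\qquad\mathbb E[Z\mathbf 1_{\{S=0\}}]=1-\kappa,\qquad\mathbb E[Z\mathbf 1_{\{S>0\}}]=\kappa .
$$

Set $I=n+1$ when $S>0$. When $S=0$, draw $I=j\le n$ with probability $w_j/(1-\kappa)$. Lemma 2 applies, and

$$
\mathbb E[Zb_IS]=\frac{bD}{\sigma}\,\mathbb E[(S-m)S]=b\sigma D-b\mu(1-2\kappa)=F(-b).
$$

CASE (iv). Let $t=\lambda$ if $b_{n+1}>0$, and $t=-\lambda$ otherwise. Since cases (i)–(iii) fail, $v\ge v^+$ in the first situation and $v>v^-$ in the second. In both, $1/v\le y_t$, so $\omega(1/v,t)\le\kappa$. With $\pi^*=\pi_{1/v}$, parts (a) and (c) of Lemma 4 give

$$
R_{\pi^*}(C(x,S))\ge b_{n+1}\mu+\lambda\sigma|b_{n+1}|=F(b_{n+1}).\qquad\square
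$$

### Appendix C: Proofs of Theorems 2, 3 and 4

#### Appendix C1: Proof of Theorem 2

By Lemma 1, $F$ attains its minimum. If $b_n+b_{n+1}\ne0$, Theorem 6 gives $J(x)\ge\min F$ for every $x\in X$.

This inequality persists when $b_n+b_{n+1}=0$. To see this, fix $x$ and $w$ and perturb $b_{n+1}$ by $\varepsilon$. The loss changes by $\varepsilon[\kappa x_n+(S-x_n)^+]$, whose second moment is $O(\varepsilon^2)$ uniformly over $\mathcal P$. So $J(x)$ is continuous in $b_{n+1}$. By Lemma 1, so is $\min F$.

Theorem 5 now gives $\inf_XJ=\min F$, and shows that the stated vector is optimal for every minimizer $\beta$. $\square$

#### Appendix C2: Proof of Theorem 3

Write $b=e-1$, so that $(b_1,b_2)=(-1,b)$.

**(I) $\lambda>0$.** Let $D=D_\lambda$ and $\beta\in[-1,b]$, so that $u=(\beta,b)$. If $|\beta|\ne|b|$, then (8) applies. It gives $(1-\kappa)y_t=(D-t)/2$ and $\kappa/y_t=(D+t)/2$, so

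$$
\Gamma=\langle u\xi\rangle=\tfrac12\big((b-\beta)D+\lambda|b+\beta|\big).
$$

Since $h_1^2-h_2^2=u_2^2-u_1^2$, formula (4) can be written as

$$
x^*=\frac{b-\beta}{e}\Big(\mu+\sigma\,\frac{h_1\xi_1+h_2\xi_2}{h_1+h_2}\Big).
$$

Now $h_1:h_2=p_1/w_1:p_2/w_2=\kappa:(1-\kappa)y_t^2$, and $\kappa+(1-\kappa)y_t^2=Dy_t$. So the inner fraction equals $(1-2\kappa)/D$. With $\theta=(b-\beta)/e$ we obtain

$$
x^*=\theta x^\circ(\lambda),\qquad F(\beta)=-G(\theta,\lambda).
$$

For $\beta=\pm b$ these identities follow directly from $h=0$.

Thus $F$ is convex and piecewise linear. Its slope is $(1-\kappa)\mu-\sigma(D+\lambda)/2$ to the left of $-b$, and $(1-\kappa)\mu-\sigma(D-\lambda)/2$ to the right. The first slope is nonnegative exactly when $v\le v^-$, which by Lemma 4(b) means $\gamma\kappa\le1-\lambda v$. The second is nonpositive exactly when $v\ge v^+$, which means $\gamma\kappa\ge1+\lambda v$.

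In these two cases $\beta=-1$ and $\beta=b$, respectively, are minimizers. Between them, the minimizer is the point of $[-1,b]$ nearest to $-b$. This gives the stated values of $\theta$.

**(II) $\lambda\le0$.** Note that $J(0)=-G(0,\lambda)$. Let $V=\min\{-G(1,\tau),J(0)\}$. We show that the stated order achieves $V$ and that no order does better.

*Upper bound.* Put $\alpha=e/2$, $\delta=\alpha-1$ and $T=S-x$. Then $C=(c-1)x+\delta T+\alpha|T|$, so $\mathrm{SD}\,C\ge|\delta|\sigma-\alpha\,\mathrm{SD}|T|$. Let $\nu=\mu-x$ and $Q=\sqrt{\sigma^2+\nu^2}$. Cauchy–Schwarz gives $\mathbb E|T|+|t|\,\mathrm{SD}|T|\le\sqrt{1+t^2}\,Q$. Hence, for every $t\in[\lambda,0]$ and every real $x$,

$$
R_\pi(C)\le\mathbb EC+t\,\mathrm{SD}\,C\le U_t(x):=(c-1)\mu+t|\delta|\sigma+\alpha\big(\sqrt{1+t^2}\,Q+(1-2\kappa)\nu\big).
$$

The minimum of $U_t$ over $\mathbb R$ is $-G(1,t)$, attained at $x^\circ(t)$. Differentiating $eD_t+t|e-2|$ shows that $\tau$ maximizes $G(1,t)$ over $[\lambda,0]$. Therefore

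$$
J(x^\circ(\tau))\le-G(1,\tau)\le U_t(x)\qquad\text{for all }t\in[\lambda,0],\ x\in\mathbb R. \tag{9}
$$

For $x<0$ and $s\ge0$ we have $C(x,s)=C(0,s)+(c-e)x$, so $J(x)>J(0)$. Thus $x^\circ(\tau)\ge0$ whenever $G(1,\tau)\ge G(0,\lambda)$. The stated order is therefore feasible and has $J\le V$.

*Lower bound.* Fix $x\ge0$.

CASE 1. $e\le1$. The loss is nonincreasing in $s$. By Lemma 4(a), $R_{\pi_y}(C)$ is the combination of its two values with weight $\omega(y,-\lambda)$ on the upper atom.

If $\omega(1/v,-\lambda)\le\kappa$, Lemma 4(c) gives $J(x)\ge b(\mu-\lambda\sigma)=J(0)$. Otherwise $y=y_{-\lambda}<1/v$, so $\pi_y\in\mathcal P$, and (5) gives

$$
J(x)\ge-(1-\kappa)(\mu-\sigma y)+\kappa b(\mu+\sigma/y)=-G(1,\lambda).
$$

CASE 2. $e>1$. Now $|\delta|<\alpha$. Define

$$
N=-\mathrm{sgn}(\delta)\min\Big\{\frac{|\delta|\sigma}{\alpha},\frac{|\lambda|Q}{\Lambda}\Big\},\qquad M=\sqrt{Q^2-N^2},\qquad y(x)=\frac{M+\nu}{\sigma+N}.
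$$

Then $|N|<\sigma$ and $M>|\nu|$. So $y(x)$ is positive and continuous in $x$, and $1/y(x)=(M-\nu)/(\sigma-N)$.

At the upper and lower atoms of $\pi_{y(x)}$, respectively,

$$
T=\frac{\sigma M-\nu N}{\sigma-N}>0,\qquad T=-\frac{\sigma M-\nu N}{\sigma+N}<0 .
$$

At both atoms, $|T|=M+N(S-\mu)/\sigma$. It follows that $\mathbb E|T|=M$ and $\mathrm{SD}\,C=|\delta|\sigma-\alpha|N|$.

Put $t=-|N|/M$, which lies in $[\lambda,0]$. By the choice of $N$, either $t=\lambda$ or $\mathrm{SD}\,C=0$. Also $M-t|N|=\sqrt{1+t^2}\,Q$. Using (9),

$$
R_{\pi_{y(x)}}(C(x,S))=\mathbb EC+t\,\mathrm{SD}\,C=U_t(x)\ge-G(1,\tau). \tag{10}
$$

If $y(x)\le1/v$, then $\pi_{y(x)}\in\mathcal P$ and we are done.

Suppose instead that $y(x)>1/v$. The upper atom of $\pi_{y(x)}$ always exceeds $x$, so $x<\gamma\mu$. For the same reason, $y(\gamma\mu)<1/v$. Hence $y(x')=1/v$ for some $x'\in(x,\gamma\mu)$.

Consider $R_{\pi_{1/v}}(C(\cdot,S))$ on $[0,\gamma\mu]$. It is an affine function plus $\lambda$ times the absolute value of an affine function, so it is concave. It equals $J(0)$ at zero, and by (10) it is at least $-G(1,\tau)$ at $x'$. It is therefore at least $V$ at $x$, and $J(x)\ge V$. $\square$

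#### Appendix C3: Proof of Theorem 4

Here $b=(-1,-\frac12,0)$ and $w=(\frac14,\frac12,\frac14)$. At $\beta=b_1$ we have $\Gamma\ge\sqrt k\ge1$ by Lemma 1, and $z_1\le8$ because $\langle z\rangle=2$. So $-\xi_1=(z_1-\frac12)/\Gamma\le\frac{15}2$, and $\varphi(b_1)\ge\frac2{15}>v$. Theorems 2 and 6(i) give $H^*=50-10\Gamma$.

The $h_j$ satisfy $0<h_1<h_3$, $4h_2^2=h_1^2+3h_3^2$ and $h_3^2-h_1^2=1$. Hence, for some $q\in(1,\sqrt3)$,

$$
(h_1,h_2,h_3)=\eta\Big(3-q^2,\ \frac{3+q^2}2,\ 2q\Big),\qquad\eta^{-2}=(q^2-1)(9-q^2).
$$

Equation (3) becomes $(3+q)(9+30q-6q^3-q^4)=32q(9-q^4)$, that is,

$$
P(q):=31q^5-9q^4-18q^3+30q^2-189q+27=0 .
$$

Modulo 5, $P$ reduces to $q^5+q^4+2q^3+q+2$. This polynomial has no root in $\mathbb F_5$, and division by each of the ten monic irreducible quadratics leaves a nonzero remainder. So $P$ is irreducible over $\mathbb Q$.

The signs of $P$ at $-2,0,1,2$ alternate, so $P$ has at least three real roots. Its roots are not all real, because $30^2<18\cdot189$ violates Newton's inequalities. An irreducible quintic with exactly three real roots has Galois group $S_5$. Thus $q$ is not expressible by radicals.

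Finally,

$$
\Gamma^2+\frac14=2k-\langle h\rangle^2=\frac{8q^2-(3+q)^2/4}{(q^2-1)(9-q^2)}.
$$

If this number were rational, $q$ would be a root of a rational polynomial of degree at most four. That polynomial is nonzero, since the numerator has a linear term and the denominator has none. This contradicts the irreducibility of $P$.

So $\Gamma^2$ is an irrational element of $\mathbb Q(q)$. This field has prime degree, so $\Gamma^2$ generates it. An expression for $H^*$ by radicals would therefore give one for $q$, which is impossible. $\square$
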